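# A Pigeonhole Proof of Finite Expert Coverage in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-Experts (MoE) models can follow a stream of tasks by adding experts, which raises the question of how many experts are ever needed. The main theorem of a recent analysis of dynamic MoE says that, at any fixed tolerance, boundedly many experts cover an infinite stream of linear regression tasks. Its proof uses quotient spaces, compactness, and an unproved uniform lower bound on the size of each expert's coverage set. We prove the theorem with one triangle inequality and the pigeonhole principle: cut the task space into cubes and keep the expert of the first task in each cube. The bound is explicit, the experts come from the model's own update rule, and one cover serves all rounds. We also show that the bound must depend on the ambient dimension, and that the forgetting bound stated in the same analysis fails as printed.

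## 1 Introduction

In continual learning (CL), a model meets tasks one after another and must stay accurate on those it has already seen. An MoE model limits interference by storing different tasks in different experts, and a dynamic MoE creates further experts as the stream grows. This is sustainable only if the number of experts needed stays bounded.

The paper *Theoretical Understanding of Dynamic Mixture of Experts in Continual Learning*, cited below as [A], studies this question for overparameterized linear regression. We take as its main theorem the finite-coverage result announced in its abstract and stated as its Proposition 5.1:

> For every tolerance $\epsilon_0>0$ and every round $t$, some $N=\mathcal O(1)$ experts together achieve error below $\epsilon_0$ on every task of the pool $W_t$.

The proof in [A, Appendix G] passes to the quotient by the kernel of a data matrix and identifies it with $\mathbb R^s$. It asserts that all coverage sets contain balls of a common radius, applies the Heine–Borel theorem, and then treats the resulting centers as tasks with experts of their own.

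None of these steps is needed. An expert that has just been trained on a task $w'$ reproduces its labels, so on the same data matrix its error for any other task $w$ is at most $\|w-w'\|$. If the task space is cut into cubes of diameter below $\epsilon_0$, the expert of the first task in a cube therefore covers the whole cube.

This note contributes the following:

- A proof of [A, Proposition 5.1] that uses no topology, no probability, no analysis of the gate, and no lemma of [A].
- An explicit cover by at most $(\lfloor 2R\sqrt d/\epsilon_0\rfloor+1)^d$ trained experts for tasks of norm at most $R$ in $\mathbb R^d$. It is valid for all rounds and all test data. The same argument selects a bounded cover from an existing pool.
- Examples that mark the limits of the theorem, and a short account of the other bounds in [A].

## 2 Related Work

**Continual Linear Regression.** Training to interpolation acts as an orthogonal projection. This view underlies the analyses of Evron et al. (2022) and Lin et al. (2023), and Li et al. (2025) carry it to MoE models with a fixed pool. We use the same projection formula. The contraction in Lemma 4.1(3) is the usual randomized Kaczmarz estimate (Strohmer & Vershynin, 2009).

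**Finite Covers.** Counting cubes is a classical way to bound metric entropy (Kolmogorov & Tikhomirov, 1959), and we claim no credit for it. Growth controlled by novelty or quantization appears in Platt (1991) and Chen et al. (2012). The closest earlier argument is that of Engel et al. (2004) for kernel dictionaries: retained points are shown to be separated, and separated sets are then bounded through packing and covering numbers. Assigning tasks directly to cubes removes both the separation step and the packing bound. Covers of task spaces by finitely many policies are studied by Preiss & Sukhatme (2021) and Cho et al. (2026).

**Expert Counts in MoE.** He et al. (2026) place one constant expert in each input cube to approximate continuous functions. Woo et al. (2026) bound the expected size of an expert pool by the expected number of novel tasks. Neither treats the statement considered here, and the proof in [A] is the only earlier one we know.

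## 3 Problem Setting

Vector norms are Euclidean. The matrix norm may be spectral or Frobenius, since we use only $\|X^\top z\|\le\|X\|\|z\|$.

### 3.1 Linear Regression Tasks

**Task Pool.** The nonzero ground truths $w_1,w_2,\ldots\in\mathbb R^d$ are listed in order of arrival and satisfy $\|w_n\|\le R$. The pool in round $t$ is $W_t=\{w_1,\dots,w_{N_t}\}$. We do not need the cluster assumption of [A].

**Data.** A dataset for $w$ is a pair $(X,y)$ with $X\in\mathbb R^{d\times s}$, $s<d$, and $y=X^\top w$. As in [A], one column of $X$ is the signal $cw/\|w\|$ with $c\ne0$. The others are independent $\mathcal N(0,\sigma^2I_d)$ vectors with $\sigma>0$. We write $(X_n,y_n)$ for a dataset of task $n$.

### 3.2 Experts and Coverage

**Expert Update.** We identify an expert with its parameter $u\in\mathbb R^d$ and write $E_t$ for the expert pool in round $t$. Training on $(X,y)$ follows [A, Eq. (13)]:

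$$u^+=\operatorname*{argmin}_{u'}\{\|u'-u\| : X^\top u'=y\}. \tag{1}$$

**Coverage.** The generalization error of [A, Eq. (9)] is

$$\mathcal G_X(w,u)=\frac{\|X^\top(u-w)\|}{\|X\|}. \tag{2}$$

The expert $u_i$ of task $i$ *covers* $w_n$, written $w_n\in g(u_i)$, if $\mathcal G_X(w_n,u_i)<\epsilon_0$.

The definition of $g$ in [A] suppresses the matrix $X$. Its proof uses the expert's matrix $X_i$, while its Eq. (9) suggests the tested task's matrix $X_n$. We handle both readings, as well as arbitrary test matrices.

## 4 Analysis of Expert Coverage

We first record what training achieves (Section 4.1). We then construct the cover (Section 4.2) and examine its scope (Section 4.3).

### 4.1 One Update Fits a Task

**Lemma 4.1.** *(Exact Fit) Let an expert $u$ be trained by (1) on a dataset $(X,y)$ for $w$.*

1. *For every $u$, we have $\mathcal G_X(w,u^+)=0$.*
2. *If $u=0$, then $u^+=w$.*
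3. *For fixed $u$, the result $u^{[k]}$ of $k$ updates on independent datasets for $w$ satisfies*
$$\mathbb E\|u^{[k]}-w\|^2\le\Big(1-\frac{s-1}{d}\Big)^k\|u-w\|^2.$$

Appendix A contains the proof. Part (2) holds despite $s<d$ because the signal column is parallel to $w$. Part (3) is not needed for the main theorem. It shows that, when $s\ge2$, an expert with inherited parameters also approaches its ground truth.

### 4.2 One Expert per Cube Covers the Stream

For $0\le\delta<\epsilon_0$, put

$$N(B,k)=\Big(\Big\lfloor\frac{2B\sqrt k}{\epsilon_0-\delta}\Big\rfloor+1\Big)^k .$$

**Theorem 4.2.** *(Finite Cover) Suppose that each task $n$ of a finite or infinite list has an expert $u_n$ with $\mathcal G_{X_n}(w_n,u_n)\le\delta$. In each case below there is an index set $I$ such that every $n$ has some $i\in I$ with $i\le n$ and $\mathcal G_X(w_n,u_i)<\epsilon_0$.*

| Case | Test matrix $X$ | Further hypothesis | Size of $I$ at most |
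|---|---|---|---|
| (a) | $X_i$ | none | $N(R,d)$ |
| (b) | $X_n$ | all $\lVert u_n\rVert\le B$ | $N(B,d)$ |
| (c) | every nonzero matrix | all $\lVert u_n-w_n\rVert\le\delta$ | $N(R,d)$ |
| (d) | the common data matrix | all $X_n$ are equal | $N(R,s)$ |

Appendix B proves all four cases at once. The proof is deterministic and allows any nonzero matrices $X_n$. Several tasks may share an expert.

**Corollary 4.3.** *(Proposition 5.1 of [A]) Let $\epsilon_0>0$.*

1. *There is a set $\mathcal U$ of at most $(\lfloor2R\sqrt d/\epsilon_0\rfloor+1)^d$ experts, each produced by one update on a task of the stream, such that*
$$W_t\subset\bigcup_{u\in\mathcal U}g(u)\qquad\text{for every }t.$$
*Only experts trained on tasks in $W_t$ are needed to cover $W_t$. If the updates start from zero, the inclusion holds for every test matrix. For $X=X_i$, they may start from arbitrary inherited parameters.*
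2. *Suppose each task in $W_t$ has an expert in $E_t$ with error at most $\epsilon_0/2$ on that task's data. Then at most $(\lfloor4R\sqrt d/\epsilon_0\rfloor+1)^d$ members of $E_t$ cover $W_t$ for $X=X_i$. For $X=X_n$, the same holds with $R$ replaced by a bound on the expert norms.*

The deduction is in Appendix B. Part (1) proves the existence statement of [A] unconditionally, with a bound independent of $t$.

Part (2) serves the reading in which the experts must belong to the current pool. Its hypothesis is already a premise of [A]. Just before its Proposition 5.1, that paper takes each task to be covered by its own experts at the arbitrary threshold under discussion, and its proof selects such experts. We use this premise at threshold $\epsilon_0/2$. Some such premise is unavoidable, since a pool need not fit a task on which it has never been trained.

### 4.3 Benefits and Limits of the Cover

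The same cubes bound the number of expansions, provided new experts are trained and frozen in time.

**Proposition 4.4.** *Suppose that a task $w$ with data matrix $X$ triggers an expansion only if $\mathcal G_X(w,u)\ge\epsilon_0$ for every frozen expert $u$. Suppose also that each expansion yields an expert within distance $\delta$ of $w$, frozen before the next test. Then at most $N(R,d)$ expansions occur.*

See Appendix C for the proof. The mean squared error equals $\|X\|^2\mathcal G_X^2/s$. Hence, when $\|X\|\le\kappa$, the test of [A] with threshold $\epsilon$ implies the test above with $\epsilon_0=\sqrt{s\epsilon}/\kappa$.

**Proposition 4.5.** *(Limits of Coverage)*

1. *There are $K=\lfloor e^{d/16}\rfloor$ tasks of norm $R$ with the following property. If $\epsilon_0\le R/4$ and all $\|X_n\|\le2|c|$, then each expert $u_n=w_n$ covers only its own task, for both $X=X_i$ and $X=X_n$.*
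2. *Let $s\ge2$, and take any finite list of tasks with independent datasets. Almost surely there are experts that fit their own tasks exactly and cover no other task for $X=X_n$.*

Appendix D gives both constructions. The norm condition in part (1) holds with probability tending to one as $\sigma\to0$. Thus the constant in Theorem 4.2 must grow exponentially with $d$, even for fixed $s$. The $s$-dimensional count suggested by [A, Appendix G] is valid for a common matrix, by case (d), but not in general. Part (2) shows that the norm bound in case (b) cannot be dropped.

## 5 Remarks on Forgetting and Generalization

Proposition 5.3 of [A] states two further bounds, on which the coverage theorem does not depend. We follow the conventions of their proof in [A, Appendix I]: the initial experts are zero, and every selected expert is updated.

**Forgetting.** The bound [A, Eq. (11)] is false as printed. Suppose no expansion occurs in the first two rounds. At $t=2$ its right side is an empty sum, so it asserts $\mathbb E[F_2]<0$. By Lemma 4.1(2), the first selected expert has zero parameter error after round 1. Thus $F_2$ is a squared distance, and $F_2\ge0$. Appendix E shows that the difficulty persists after an expansion.

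**Generalization error.** The average $G_t$ in [A, Eqs. (10) and (84)] evaluates each selected expert on the data it has just fitted. Lemma 4.1(1) therefore gives $G_t=0$. From the first expansion onward, the first sum on the right of [A, Eq. (12)] is positive. Its other terms are nonnegative, because $0<r=s/d<1$ and the selection counts are nondecreasing. This proves that bound from the first expansion onward. Before then, both sides are zero.

## 6 Conclusion

Finite expert coverage follows from two facts: the tasks are bounded, and an expert that fits one task also fits nearby tasks. Keeping one expert per occupied cube gives an explicit cover of the entire stream.

**Limitations.** Like [A, Proposition 5.1], the theorem guarantees that a suitable expert exists, and does not show that the learned gate selects it. The training and freezing hypothesis of Proposition 4.4 is additional to the algorithm of [A]. We have not optimized the constant: a volume argument removes the factor $\sqrt d$ at the cost of a longer proof.

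## References

[A] Anonymous. Theoretical understanding of dynamic mixture of experts in continual learning. Submission to ICLR 2027.

B. Chen, S. Zhao, P. Zhu, and J. C. Príncipe. Quantized kernel least mean square algorithm. *IEEE Transactions on Neural Networks and Learning Systems*, 23(1), 2012.

J.-H. Cho, H. Zhang, S. Du, R. Dong, and C. Wu. Formalizing and estimating task-space complexity for zero-shot generalization. arXiv:2606.20967, 2026.

Y. Engel, S. Mannor, and R. Meir. The kernel recursive least-squares algorithm. *IEEE Transactions on Signal Processing*, 52(8), 2004.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

S. He, B. Yang, J. Hu, Z. Gao, and Y. Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

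A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2), 1959.

H. Li, S. Lin, L. Duan, Y. Liang, and N. B. Shroff. Theory on mixture-of-experts in continual learning. *ICLR*, 2025.

S. Lin, P. Ju, Y. Liang, and N. Shroff. Theory on forgetting and generalization of continual learning. *ICML*, 2023.

J. Platt. A resource-allocating network for function interpolation. *Neural Computation*, 3(2), 1991.

J. A. Preiss and G. S. Sukhatme. Suboptimal coverings for continuous spaces of control tasks. arXiv:2104.11865, 2021.

T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15, 2009.

S. Woo, K. Park, and G. Kim. COMET: Decoupled distillation, routing, and capacity control for task-agnostic continual vision-language learning. arXiv:2610.22907, 2026.

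## A Proof of Lemma 4.1

*Proof.* (1) This is the constraint in the update rule.

(2) The signal column forces $\langle u^+-w,w\rangle=0$, so $\|u^+\|^2=\|w\|^2+\|u^+-w\|^2$. Since $w$ is feasible and $u^+$ has minimum norm, $u^+=w$.

(3) Let $P$ be the orthogonal projection onto the column space of $X$. The constraint says $Pu^+=Pw$, and minimality gives $(I-P)u^+=(I-P)u$. Hence $u^+-w=(I-P)z$, where $z=u-w$.

Let $Q$ project onto the span of the $s-1$ Gaussian columns. Rotation invariance makes $\mathbb EQ$ a multiple of $I$, and its trace is $s-1$. The range of $Q$ lies in that of $P$, so

$$\mathbb E\|(I-P)z\|^2\le\|z\|^2-z^\top(\mathbb EQ)z=\Big(1-\frac{s-1}d\Big)\|z\|^2 .$$

Condition on the earlier datasets and iterate. □

## B Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Give task $n$ the label $z_n=w_n$ in cases (a) and (c), $z_n=u_n$ in case (b), and $z_n=y_n/\|X\|$ in case (d). Write

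$$u_i-w_n=\begin{cases}(u_i-w_i)+(w_i-w_n)&\text{in cases (a), (c), (d)},\\ (u_n-w_n)+(u_i-u_n)&\text{in case (b)}.\end{cases}$$

Apply $X^\top/\|X\|$. The first summand then has norm at most $\delta$ by hypothesis, and the second has norm at most $\|z_i-z_n\|$. Therefore

$$\mathcal G_X(w_n,u_i)\le\delta+\|z_i-z_n\|. \tag{3}$$

Let $N(L,k)$ be the claimed bound, so that the labels lie in $[-L,L]^k$. Partition this cube into $q^k=N(L,k)$ cubes of side $2L/q$, where $q=\lfloor2L\sqrt k/(\epsilon_0-\delta)\rfloor+1$. Each has diameter $2L\sqrt k/q<\epsilon_0-\delta$.

Let $I$ consist of the least index in each occupied cube. Every $n$ shares a cube with some $i\in I$ satisfying $i\le n$, and (3) gives $\mathcal G_X(w_n,u_i)<\epsilon_0$. □

*Proof of Corollary 4.3.* For part (1), let $u_n$ result from one update on task $n$, and take $\delta=0$. Case (a) applies by Lemma 4.1(1). If the updates start from zero, case (c) applies by Lemma 4.1(2). Set $\mathcal U=\{u_i:i\in I\}$. Since $i\le n$, the experts with $i\le N_t$ cover $W_t$.

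For part (2), apply case (a) or (b) to the list $W_t$, with the given experts and $\delta=\epsilon_0/2$. □

## C Proof of Proposition 4.4

*Proof.* Partition $[-R,R]^d$ as in Appendix B. Suppose $w$ triggers an expansion that yields the frozen expert $u$. Any later task $w'$ in the same cube satisfies

$$\mathcal G_X(w',u)\le\|u-w\|+\|w-w'\|<\epsilon_0$$

for every nonzero $X$, so it triggers no expansion. Each cube therefore accounts for at most one expansion. □

## D Proof of Proposition 4.5

*Proof.* (1) Hoeffding's inequality (1963) says that a sum of $d$ independent uniform signs is at least $a>0$ with probability at most $e^{-a^2/(2d)}$. Draw $v_1,\dots,v_K$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. A given pair has inner product at least $1/2$ with probability at most $e^{-d/8}$. Since $\binom K2e^{-d/8}<1$, some choice has all pairwise inner products below $1/2$.

Set $w_n=Rv_n$. For $i\ne n$ and $j\in\{i,n\}$, the signal column of $X_j$ gives

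$$\mathcal G_{X_j}(w_n,w_i)\ge\frac{|c|\,|\langle v_j,w_i-w_n\rangle|}{2|c|}=\frac R2\big(1-\langle v_i,v_n\rangle\big)>\frac R4 .$$

(2) Choose a unit vector $h_i\in\ker X_i^\top$ depending only on $X_i$. This is possible because $s<d$. For $n\ne i$, the matrix $X_n$ has a Gaussian column independent of $h_i$, so $X_n^\top h_i\ne0$ almost surely. The expert $u_i=w_i+\lambda h_i$ fits task $i$ exactly. Its error on each other task tends to infinity with $\lambda$, and there are finitely many pairs. □

## E The Forgetting Bound after an Expansion

We use the notation of [A, Eq. (11)]. We omit its undefined summands with $\tau=0$ and read the undefined count $L_{t_{(-1)}}$ as zero. Fix $t$, $N_t$, $r$, and an upper bound $M$ on the number of experts through round $t$. Take unit ground truths with pairwise distances at most $\zeta$.

After round $\tau$, every expert is either zero or within $\tau\zeta$ of every ground truth. This follows by induction from three facts:

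- An update from zero returns the current ground truth.
- No update increases the distance to the current ground truth, by the projection formula in Appendix A.
- Inheritance only copies parameters.

In particular, the expert just updated in round $\tau$ has squared error at most $\tau^2\zeta^2$. Hence $F_t\ge-t^2\zeta^2$ on every run.

Now consider any run with $t_1\le t<t_2$ and $p_0>0$ in which some expert is selected twice by round $t_1$. Then $p_0\ge1/M$. All terms $r^{L_t^{(m_\tau)}}-r^{L_\tau^{(m_\tau)}}$ in the first sum of the bound are nonpositive, and the first selection of the repeated expert contributes at most $r^2-r$.

The other two sums consist of squared distances between ground truths, with coefficients bounded in terms of $t$, $N_t$ and $r$. The right side of the bound is therefore at most

$$-\frac{r-r^2}{M(t-1)}+b\zeta^2$$

for a constant $b$ independent of $\zeta$. For small $\zeta$ this is below $-t^2\zeta^2$. On every such run, the claimed upper bound thus lies below both $F_t$ and $\mathbb E[F_t]$.
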